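# Accelerating Heterogeneous Federated Learning with Generalized Heavy-Ball Momentum: A Sharp Threshold on the Window

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), heterogeneous clients train a shared model, and only a fraction $C$ of them is active in each round. *Generalized Heavy-Ball Momentum* (GHBM) adapts momentum to this setting by measuring the displacement of the model over a window of $\tau$ rounds, with $\tau=1/C$ as the recommended value. We ask which windows make GHBM an accelerated method. We answer for smooth strongly convex clients with condition number $\kappa$, under cyclic participation with period $p=1/C\ge3$, with any number $J$ of local steps and no bound on heterogeneity. With the best constant parameters, the number of rounds GHBM needs per digit of convergence to its limit cycle grows like $\kappa$ if $\tau<1+3p/2$, and like $\kappa^{2/3}$ otherwise. Up to absolute constants, and for $\kappa\ge8J$, the recommended window $\tau=p$ needs $\kappa/J$ rounds, the same as FedAvg. The window $\tau=2p$ reaches the same limit in $\min\{\kappa/J,\ p\kappa^{2/3}\}$ rounds per digit. It requires no more communication than FedAvg when each client stores two models.

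## 1 Introduction

Federated Learning (McMahan et al., 2017) alternates local training on a subset of the clients with averaging on a server. When the clients hold different data, each round pulls the model toward the clients that happen to be active. Classical momentum (Polyak, 1964) extrapolates the last displacement of the model, so it inherits this bias.

Zaccone et al. (2025a) proposed to extrapolate the average displacement over the last $\tau$ rounds instead. They recommend $\tau=1/C$, the shortest window that sees every client, and regard anything longer as a source of lag. Their convergence theorem concerns an auxiliary recursion that averages past gradients explicitly. It does not cover the heavy-ball rule used in their experiments.

The original purpose of momentum is to improve the dependence on the condition number. This suggests a question about the window: *how far back must GHBM look in order to accelerate, and how much acceleration is possible?* We find that one participation cycle is too short, and that the threshold lies at one and a half cycles plus one round.

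**Contributions.**

- We prove that the heavy-ball form of GHBM, with local steps, converges in $O(\tau\kappa^{2/3})$ rounds per digit whenever $\tau\ge1+3p/2$. The rate does not depend on heterogeneity. To our knowledge, this is the first accelerated guarantee for GHBM in partial participation.
- We prove that the threshold is exact. For every shorter window, including $\tau=p$, no choice of step size and momentum factor improves the linear dependence on $\kappa$.
- We prove that the exponent $2/3$ is exact. The lower bound already holds on quadratics, and at $\tau=2p$ the bounds match in $\kappa$, $p$ and $J$ simultaneously.

## 2 Related works

**Momentum in FL.** FedCM (Xu et al., 2021) applies classical momentum in each local step. Cheng et al. (2024) showed that it needs no heterogeneity bound in full participation. Under cyclic participation and a fixed momentum factor, Zaccone et al. (2025b) found that classical momentum leaves a heterogeneity-dependent objective error of order $T^{-2}$ after $T$ rounds. These works do not address acceleration in $\kappa$.

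**Cyclic and Incremental Methods.** Cho et al. (2023) analyze FedAvg under cyclic participation and bounded heterogeneity. Mishchenko et al. (2020) analyze incremental gradient descent on strongly convex components, with linear dependence on $\kappa$. We borrow their idea of measuring Bregman divergences along a periodic sequence of reference points. Tran et al. (2022) add a Nesterov step once per epoch, whereas GHBM applies the same rule at every step.

**Acceleration of Heavy-Ball Methods.** Goujaud et al. (2025) proved that classical heavy-ball does not accelerate on smooth strongly convex functions, by constructing cycles on regular polygons. Our lower bound for short windows adapts their construction.

The closest work is that of Pasechnyuk-Vilensky and Takáč (2026), who study momentum methods, including those with longer memory, on a *single* function. They show that acceleration requires the gradient to be queried at least half a step ahead. Our threshold is a cyclic counterpart of their half-step rule. Cyclic participation also creates a second obstruction, which replaces their exponent $1/2$ by $2/3$. In a different model, Gürbüzbalaban et al. (2026) use extrapolation to compensate for delayed gradients. They meet the exponent $2/3$ for Nesterov's method with unit delay on quadratics.

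## 3 Method

### 3.1 Setup

A set $\mathcal S$ of clients minimizes $f=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}f_i$ over $\mathbb R^d$. In round $t=0,1,\dots$, each client $i\in\mathcal S^t$ starts from $\theta_i^{t,0}=\theta^t$ and takes $J$ steps with its full local gradient. GHBM is the rule

$$
\begin{aligned}
\textbf{Client step:}\quad&\theta_i^{t,j+1}=\theta_i^{t,j}-\eta_l\nabla f_i(\theta_i^{t,j})+\frac{\beta}{\tau J}\,(\theta^t-\theta^{t-\tau}),\\
\textbf{Server step:}\quad&\theta^{t+1}=\frac1{|\mathcal S^t|}\sum_{i\in\mathcal S^t}\theta_i^{t,J},
\end{aligned}\tag{1}
$$

with $\eta_l>0$, $\beta\in[0,1]$ and an initial history $\theta^{-\tau},\dots,\theta^0$. This is the method of Zaccone et al. (2025a) with server learning rate one. Setting $\beta=0$ gives FedAvg, and setting $\tau=1$ gives classical momentum. We write $\eta:=J\eta_l$ for the total step size of a round.

### 3.2 The Window as a Look-Ahead

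Define

$$
m=\frac{\tau+1}2,\qquad \pi_k=\frac{\tau-k}{\tau m}\quad(0\le k<\tau),\qquad \ell=\sum_k k\pi_k=\frac{\tau-1}3 .\tag{2}
$$

The weights $\pi_k$ sum to one. For $\beta=1$, the triangular average $\sum_k\pi_k\theta^{t-k}$ obeys the *classical* heavy-ball recursion with step size $\eta/m$, driven by the gradients that the clients compute. When the model moves at constant velocity, $\theta^t$ is exactly $\ell$ rounds ahead of this average. GHBM therefore behaves like classical momentum with gradients taken $\ell$ rounds ahead. Lemma B.1 makes this precise.

**Discussion on $\tau$.** The following heuristic explains the threshold. Each client is observed once every $p$ rounds. Convexity bounds the change in its loss over those rounds by the gradient at the *end* of the interval, which lies $p/2$ rounds ahead of the midpoint. The look-ahead must cover this offset. The condition $\ell\ge p/2$ is the same as $\tau\ge1+3p/2$.

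### 3.3 Communication Complexity

Under cyclic participation, a client active in round $t$ has already received $\theta^{t-p}$ and $\theta^{t-2p}$. The LocalGHBM variant of Zaccone et al. (2025a) stores the first of these models and so implements $\tau=p$ without extra messages. Storing both implements $\tau=2p$ in the same way.

## 4 Theoretical Discussion

Table 1 collects our bounds, and Appendix B contains the proofs. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Table 1: Rounds per digit with the best constant parameters**, for $\kappa\ge8J$, up to absolute constants. Here $\xi=1-\frac{2(\tau-1)}{3p}$.

| Algorithm | Lower bound | Upper bound |
|---|---|---|
| FedAvg | $\kappa/J$ | $\kappa/J$ |
| GHBM, $\tau<1+3p/2$ | $\xi^2\tau\kappa/(pJ)$ | $\kappa/J$ |
| **GHBM, $\tau=p$** | $\kappa/J$ | $\kappa/J$ |
| GHBM, $\tau\ge1+3p/2$ | $\min\{\kappa/J,\ (\tau p^2\kappa^2)^{1/3}\}$ | $\min\{\kappa/J,\ \tau\kappa^{2/3}\}$ |
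| **GHBM, $\tau=2p$** | $\min\{\kappa/J,\ p\kappa^{2/3}\}$ | $\min\{\kappa/J,\ p\kappa^{2/3}\}$ |

### 4.1 Assumptions

The following two assumptions hold throughout.

**Assumption 4.1** (Client objectives). Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.

**Assumption 4.2** (Cyclic participation). The clients are split into $p\ge3$ groups of equal size, and $\mathcal S^t$ is group number $t\bmod p$.

Let $\theta^*$ minimize $f$, and put $G^2=\frac1{|\mathcal S|}\sum_i\|\nabla f_i(\theta^*)\|^2$. No bound on $G$, or on any other measure of dissimilarity, is assumed.

With a constant step size, a cyclic method generally approaches a periodic sequence. We measure the speed of that approach.

**Definition 4.3** (Round complexity). Fix $\mu,L,p,J,\tau$. A pair $(\eta_l,\beta)$ *attains the rate* $r\in(0,1)$ if every problem, in every dimension, has a $p$-periodic sequence $\bar\theta^t$ such that
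$$\sup_{t\ge0}\ (1-r)^{-t}\|\theta^t-\bar\theta^t\|<\infty$$
from every initial history. The *round complexity* $\mathcal N_\tau$ is the infimum of $1/r$ over all pairs and all the rates they attain.

For $\beta=0$ and $\eta_l=1/L$, every local step contracts distances by the factor $1-1/\kappa$. Hence $\mathcal N_\tau\le2\kappa/J$ whenever $\kappa\ge J$.

### 4.2 Separating Heterogeneity from the Rate

**Lemma 4.4** (Limit cycle). *Let $\beta\in[0,1]$.*

*(a) If $p$ divides $\tau$ and $\eta_l\le1/L$, then GHBM has exactly one $p$-periodic trajectory, namely that of FedAvg.*

*(b) If $\tau\ge1+3p/2$ and $\eta pL\le1/2$, then GHBM has a $p$-periodic trajectory $\bar\theta^t$ with*
$$\max_t\|\bar\theta^t-\theta^*\|\le5\eta p\sqrt\kappa\,G .$$

Part (a) holds because the momentum term vanishes on $p$-periodic sequences. This is the principle behind the delayed feedback control of Pyragas (1992). The windows $\tau=p$ and $\tau=2p$ thus leave the bias of FedAvg unchanged at a given step size, and can only affect how fast the cycle is reached. Once the iterates are centered at the cycle, all client functions share a minimizer, and heterogeneity plays no further role.

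### 4.3 Convergence Guarantees

**Theorem 4.5** (Long windows accelerate). *There is an absolute constant $c_0\in(0,\frac12]$ with the following property. Let $\tau\ge1+3p/2$ and*
$$
\eta\le\frac{c_0}{\tau L\kappa^{1/3}},\qquad \rho=\sqrt{\frac{2\eta\mu}{\tau+1}},\qquad \beta=1-\frac{\tau+1}2\,\rho .
$$
*Let $\bar\theta^t$ be the cycle of Lemma 4.4(b), and put $\Delta=\max_{-\tau\le s\le0}\|\theta^s-\bar\theta^s\|$. Then, for every $J\ge1$ and $t\ge0$,*
$$
\|\theta^t-\bar\theta^t\|\lesssim\frac\Delta\rho\,e^{-\rho t/24}.
$$
*In particular, $\mathcal N_\tau\lesssim\tau\kappa^{2/3}$.*

**Theorem 4.6** (Short windows do not accelerate). *Let $\kappa\ge8J$ and $\xi:=1-\frac{2(\tau-1)}{3p}>0$. Then*
$$\mathcal N_\tau\gtrsim\xi^2\,\frac\tau p\cdot\frac\kappa J .$$
*Problems of dimension at most three suffice.*

**Theorem 4.7** (The exponent $2/3$ is optimal). *Let $\kappa\ge8J$ and $\tau\ge1+3p/2$. Then*
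$$\mathcal N_\tau\gtrsim\min\Big\{\frac\kappa J,\ (\tau p^2\kappa^2)^{1/3}\Big\}.$$
*Quadratics with a common minimizer, in dimension at most four, suffice.*

Together with the bound $\mathcal N_\tau\le2\kappa/J$, these theorems answer our question.

**Corollary 4.8** (Sharp threshold). *For fixed $p,\tau,J$ and $\kappa\to\infty$,*
$$
\mathcal N_\tau=\begin{cases}\Theta(\kappa)&\text{if }\tau<1+3p/2,\\ \Theta(\kappa^{2/3})&\text{if }\tau\ge1+3p/2.\end{cases}
$$
*Moreover, $\mathcal N_p\asymp\kappa/J$ and $\mathcal N_{2p}\asymp\min\{\kappa/J,\ p\kappa^{2/3}\}$ for all $\kappa\ge8J$.*

**Discussion.** At the participation ratio $C=10\%$ used in the controlled experiments of Zaccone et al. (2025a), the window $16$ accelerates and the window $15$ does not. Once $\kappa$ is large in terms of $p$ and $J$, no window improves on $\tau=2p$ by more than an absolute factor.

The rate in Theorem 4.5 is proportional to $\sqrt\eta$, while that of FedAvg is proportional to $\eta$. This makes small step sizes, and hence small bias, cheaper.

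**Corollary 4.9** (Distance to the optimum). *Let $\varepsilon>0$ and $\chi=\sqrt\kappa\,G/(\mu\varepsilon)$. Started from a constant history, GHBM with $\tau=2p$ and suitable constant parameters reaches $\|\theta^T-\theta^*\|\le\varepsilon$ after*
$$T=\tilde O\big(p\kappa^{2/3}+p\sqrt\chi\big)$$
*rounds, for every $J$. Here $\tilde O$ hides a logarithmic factor.*

**Comparison with Incremental Gradient Methods.** For $J=1$ and one client per round, FedAvg is incremental gradient descent. The bound of Mishchenko et al. (2020) then reads $\tilde O(\kappa+p\chi)$. Corollary 4.9 lowers the exponents of both $\kappa$ and $\chi$, at the price of a factor $p$ in the first term. It uses neither stored gradients nor control variates.

**Comparison with Full-Gradient Methods.** A server that freezes the model for a whole cycle can assemble $\nabla f$ and run Nesterov's method, which takes $O(p\sqrt\kappa)$ rounds per digit (Nesterov, 2018). Theorem 4.7 shows that no window lets GHBM match this as $\kappa\to\infty$. Our bounds are tight for GHBM, and they are not minimax bounds over all algorithms.

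## 5 Conclusions

The window of GHBM acts as a look-ahead of $(\tau-1)/3$ rounds. Under cyclic participation, the method accelerates exactly when this look-ahead covers half a period, and its round complexity then grows like $\kappa^{2/3}$. Among the multiples of the period, the recommended window $\tau=1/C$ is the only one that fails to accelerate.

## References

- Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-iid federated learning simply and provably. *ICLR*, 2024.
- Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, T. Zhang. On the convergence of federated averaging with cyclic client participation. *ICML*, 2023.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.
- M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
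- K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- D. Pasechnyuk-Vilensky, M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.
- K. Pyragas. Continuous control of chaos by self-controlling feedback. *Physics Letters A*, 1992.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.
- T. H. Tran, K. Scheinberg, L. M. Nguyen. Nesterov accelerated shuffling gradient method for convex optimization. *ICML*, 2022.
- J. Xu, S. Wang, L. Wang, A. C.-C. Yao. FedCM: Federated learning with client-level momentum. arXiv:2106.10874, 2021.
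- R. Zaccone, S. P. Karimireddy, C. Masone, M. Ciccone. Communication-efficient heterogeneous federated learning with generalized heavy-ball momentum. *TMLR*, 2025a. arXiv:2311.18578.
- R. Zaccone, S. P. Karimireddy, C. Masone. On the limits of momentum in decentralized and federated optimization. arXiv:2511.20168, 2025b.

## A Additional Discussion

**Scope of the Results.** We treat exact local gradients, constant parameters and a fixed cyclic order. The lower bounds take the worst case over initial histories, as in Goujaud et al. (2025). We have not optimized the absolute constants, and we report no experiments.

Zaccone et al. (2025a) observe that $\tau\approx1/C$ works best on neural networks, with random sampling and $\beta=0.9$. This does not conflict with our results, which concern the worst case at large $\kappa$, where acceleration needs $\beta$ close to one.

## B Proofs

### Preliminaries

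Below, $O(a)$ denotes a scalar or vector of norm $\lesssim a$.

Suppose that $\bar\theta^t$ is a $p$-periodic trajectory of (1). Its local iterates $\bar\theta_i^j$ are the same in every cycle. Put
$$
F_{i,j}(w)=f_i(\bar\theta_i^j+w)-f_i(\bar\theta_i^j)-\langle\nabla f_i(\bar\theta_i^j),w\rangle .
$$
Each $F_{i,j}$ is $\mu$-strongly convex and $L$-smooth, with minimum value $0$ at the origin. For any other trajectory, define
$$
u_t=\theta^t-\bar\theta^t,\qquad v_t=u_t-u_{t-1},\qquad \bar v_t=\frac1\tau\sum_{k=0}^{\tau-1}v_{t-k},
$$
$$
w^t_{i,j}=\theta_i^{t,j}-\bar\theta_i^j,\qquad g^t_{i,j}=\nabla F_{i,j}(w^t_{i,j}).
$$
Let $g_t$ be the average of $g^t_{i,j}$ over $i\in\mathcal S^t$ and $0\le j<J$. Subtracting the two copies of (1) gives
$$
w^t_{i,j}=u_t+\frac{\beta j}J\bar v_t-\eta_l\sum_{j'<j}g^t_{i,j'},\qquad v_{t+1}=\bar v_t-b_t,\qquad b_t:=\eta g_t+(1-\beta)\bar v_t .\tag{3}
$$
With sums over $0\le k<\tau$, define
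$$
X_t=\sum_k\pi_ku_{t-k},\qquad V_t=\sum_k\pi_kv_{t-k},
$$
$$
D_t=\sum_k\pi_k\|v_{t-k}-V_t\|^2,\qquad U_t=\frac1\tau\sum_k\|v_{t-k}-\bar v_t\|^2 .
$$

### B.1 Momentum Expressions

**Lemma B.1** (Look-ahead form of GHBM). *For all $t\ge0$:*

*(i) $X_{t+1}=X_t+V_{t+1}$ and $V_{t+1}=V_t-b_t/m$;*

*(ii) $\|u_t-X_t-\ell V_t\|\le\tau\sqrt{D_t}$;*

*(iii) $D_t+\|\bar v_t-V_t\|^2\le2U_t$;*

*(iv) $m(D_{t+1}-D_t)\le-\frac12U_t+5\|b_t\|^2$.*

*Proof.* Since $m\pi_k=1-k/\tau$, every sequence $(a_t)$ satisfies
$$
m\sum_k\pi_k(a_{t+1-k}-a_{t-k})=a_{t+1}-\frac1\tau\sum_ka_{t-k}.\tag{4}
$$
The first identity in (i) holds by definition. The second is (4) with $a=v$.

For (ii), put $\omega_s=\sum_{k>s}\pi_k$. Then $u_t-X_t=\sum_s\omega_sv_{t-s}$, with $\sum_s\omega_s=\ell$ and $\omega_s\le\tau\pi_s$. So the norm in (ii) is at most $\tau\sum_s\pi_s\|v_{t-s}-V_t\|\le\tau\sqrt{D_t}$.

The left side of (iii) equals $\sum_k\pi_k\|v_{t-k}-\bar v_t\|^2$, and $\pi_k\le2/\tau$.

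For (iv), use $D_{t+1}\le\sum_k\pi_k\|v_{t+1-k}-V_t\|^2$ and apply (4) to $a_s=\|v_s-V_t\|^2$:
$$
m(D_{t+1}-D_t)\le\|\bar v_t-V_t-b_t\|^2-\|\bar v_t-V_t\|^2-U_t\le\tfrac14\|\bar v_t-V_t\|^2+5\|b_t\|^2-U_t .
$$
Now apply (iii). ∎

### B.2 Technical Lemmas

**Lemma B.2** (Extra look-ahead is harmless). *Let $F$ be convex and $L$-smooth. For all $z,z',w$ and all $c\ge0$,*
$$
F(z')-F(z)\le\langle\nabla F(w),z'-z\rangle+\frac L2\|z'+c(z'-z)-w\|^2 .
$$

*Proof.* The function $\tilde F(x)=F(x)-F(w)-\langle\nabla F(w),x-w\rangle$ is convex, and $0\le\tilde F(x)\le\frac L2\|x-w\|^2$. The point $z'$ lies on the segment from $z$ to $z''=z'+c(z'-z)$. Hence $\tilde F(z')\le\tilde F(z)+\tilde F(z'')$, which gives the claim. ∎

**Lemma B.3** (Taylor et al., 2017, Theorem 4). *Let $0<\mu<L$. Finitely many triples $(x_a,g_a,f_a)$ are the points, gradients and values of some $\mu$-strongly convex, $L$-smooth function if and only if the slack*
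$$
f_a-f_b-\langle g_b,x_a-x_b\rangle-\frac\mu2\|x_a-x_b\|^2-\frac{\|g_a-g_b-\mu(x_a-x_b)\|^2}{2(L-\mu)}
$$
*is nonnegative for all $a,b$.*

### B.3 Proof of the Main Lemma

**Proof of Lemma 4.4** (Limit cycle).

(a) If $p$ divides $\tau$, the momentum term vanishes on $p$-periodic sequences. So GHBM and FedAvg have the same $p$-periodic trajectories. For $\eta_l\le1/L$, the map given by $p$ rounds of FedAvg is a contraction, and it has exactly one fixed point.

(b) Consider arrays $g=(g_{i,j})_{i\in\mathcal S,\,0\le j<J}$ of vectors, with the inner product averaged over $(i,j)$. Let $\mathcal H$ be the subspace of arrays with mean zero. For $g\in\mathcal H$, the round averages have a Fourier expansion $g_t=\sum_\zeta\hat g_\zeta\zeta^t$ over the $p$-th roots of unity $\zeta\ne1$, with $\sum_\zeta\|\hat g_\zeta\|^2\le\|g\|^2$.

Put $P(z)=z-1-\frac\beta\tau(1-z^{-\tau})$. Since $|\zeta-1|\ge4/p\ge6/\tau$, we have $|P(\zeta)|\ge\frac23|\zeta-1|$. The real $p$-periodic sequence $x_t=-\eta\sum_\zeta\hat g_\zeta\zeta^t/P(\zeta)$ solves
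$$x_{t+1}=x_t+\tfrac\beta\tau(x_t-x_{t-\tau})-\eta g_t .$$
Cauchy–Schwarz and the identity $\sum_\zeta|\zeta-1|^{-2}=(p^2-1)/12$ give $\|x_t\|\le\frac12\eta p\|g\|$. For $i\in\mathcal S^t$, define
$$
(\mathcal Bg)_{i,j}=x_t+\frac{\beta j}{\tau J}(x_t-x_{t-\tau})-\eta_l\sum_{j'<j}g_{i,j'} .
$$
The map $\mathcal B$ is linear. Since $\tau\ge6$ and $p\ge3$, it satisfies $\|\mathcal Bg\|\le(\frac12+\frac16+\frac13)\eta p\|g\|=\eta p\|g\|$.

Let $\Psi(g)_{i,j}=(\nabla f_i)^{-1}(g_{i,j})$. This map is Lipschitz and $\frac1L$-strongly monotone. The orthogonal projection of $\Psi-\mathcal B$ onto $\mathcal H$ is therefore Lipschitz and $\frac1{2L}$-strongly monotone on $\mathcal H$, so it has a zero $g$. Thus $y:=\Psi(g)=c+\mathcal Bg$ for a constant array $c$. By construction, $\bar\theta^t=c+x_t$ is a trajectory of (1) with local iterates $y_{i,j}$.

It remains to bound the distance to $\theta^*$. Let $g^*_{i,j}=\nabla f_i(\theta^*)$, so that $g^*\in\mathcal H$ and $\|g^*\|=G$. With $a=\|g-g^*\|$,
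$$
\max\{a^2/L,\ \mu\|y-\theta^*\|^2\}\le\langle g-g^*,y-\theta^*\rangle=\langle g-g^*,\mathcal Bg\rangle\le\eta p\,a(a+G).
$$
This gives first $a\le2\eta pLG\le G$, and then $\|y-\theta^*\|\le2\eta p\sqrt\kappa\,G$. Finally,
$$\|\bar\theta^t-\theta^*\|\le\|y-\theta^*\|+\|\mathcal Bg\|+\|x_t\|\le5\eta p\sqrt\kappa\,G.\qquad∎$$

### B.4 Convergence Proof

**Proof of Theorem 4.5** (Long windows accelerate).

The hypothesis on $\tau$ says that $p\le2\ell$. Let $n$ be the largest multiple of $p$ with $n\le2\ell$. Then $\tau/4\le\ell<n\le\tau$, so $n\asymp m\asymp\tau$. Put
$$
\alpha=\frac{n^2\eta}m\asymp\tau\eta,\qquad \gamma=\frac{n(1-\beta)}m=n\rho\asymp1-\beta,\qquad \phi=\alpha L .
$$
We have $\gamma^2=\alpha\mu=\phi/\kappa$. Also $n^2/m\le\tau$, so $\phi\le c_0\kappa^{-1/3}$. Consequently,
$$
\gamma^2\le\phi\le c_0,\qquad \phi^2\le c_0^{3/2}\gamma .\tag{5}
$$
The hidden constants below do not depend on $c_0$, which we take sufficiently small.

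We study one block of $n$ rounds, numbered $k=0,\dots,n-1$. Write $\operatorname{Av}$ for the average over $k$, $i\in\mathcal S^k$ and $0\le j<J$. At the start of the block, set
$$
X=X_0,\qquad W=nV_0,\qquad Z=W+\gamma X,\qquad \Sigma=\tau^2D_0,
$$
$$
z_k=X+(k+\ell-n)V_0,\qquad \Phi=\operatorname{Av}F_{i,j}(z_k).
$$
Note that $\|z_k-X\|\le\|W\|$. The Lyapunov function is
$$
\mathcal E=E+\sqrt\gamma\,\Sigma,\qquad E=\alpha\Phi+\tfrac14\|W\|^2+\tfrac14\|Z\|^2 .
$$
Primes denote the same quantities at the start of the next block. Since $p$ divides $n$, both blocks use the same functions in the same order. We also write
$$
\bar g=\operatorname{Av}g^k_{i,j},\qquad \Gamma^2=\operatorname{Av}\|g^k_{i,j}\|^2,
$$
$$
B^2=\frac{\tau^2}n\sum_k\|b_k\|^2,\qquad R^2=\Sigma+\alpha^2\Gamma^2+\gamma^2\|W\|^2 .
$$

*Step 1: The motion within a block is nearly uniform.* By Cauchy–Schwarz, $\sum_k\|b_k\|\le B$. Parts (iii) and (iv) of Lemma B.1 give $D_{k+1}\le(1-\frac1{4m})D_k+\frac5m\|b_k\|^2$. Together with part (i) and $e^{-1/16}\le\frac{16}{17}$, this yields, for $0\le k\le n$,
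$$
\tau\|V_k-V_0\|\le2B,\qquad \tau^2D_k\le\Sigma+10B^2,\qquad \Sigma'\le\tfrac{16}{17}\Sigma+10B^2 .\tag{6}
$$
Summing (iv) over the block gives $\frac{\tau^2}n\sum_kU_k\lesssim\Sigma+B^2$. By (iii) and (6),
$$
\frac{\tau^2}n\sum_k\|\bar v_k-V_0\|^2\lesssim\Sigma+B^2 .\tag{7}
$$
The definition of $b_k$ now gives $B^2\lesssim\alpha^2\Gamma^2+\gamma^2(\|W\|^2+\Sigma+B^2)$. Since $\gamma$ is small, the last term can be absorbed. Using (7) once more, we obtain
$$
B^2\lesssim\alpha^2\Gamma^2+\gamma^2(\|W\|^2+\Sigma)\lesssim R^2,\qquad \sum_k\|\bar v_k-V_0\|\lesssim R .\tag{8}
$$

Put $c_j=\beta j/(Jn)\in[0,1]$. By (3), $w^k_{i,j}=z_k+(1+c_j)W+e^k_{i,j}$, where
$$
e^k_{i,j}=(u_k-X_k-\ell V_k)+(X_k-X-kV_0)+\ell(V_k-V_0)+\frac{\beta j}J(\bar v_k-V_0)-\eta_l\sum_{j'<j}g^k_{i,j'} .
$$
The first three terms are $O(R)$, by Lemma B.1(ii), (6) and (8). The fourth is controlled in mean square by (7). The fifth has mean square at most $\eta^2\Gamma^2$. Thus
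$$
\operatorname{Av}\|e^k_{i,j}\|^2\lesssim R^2,\qquad \operatorname{Av}\|w^k_{i,j}-z_k\|^2\lesssim\|W\|^2+R^2 .\tag{9}
$$

Since $\|\nabla F_{i,j}\|^2\le2LF_{i,j}$, smoothness and (9) give $\alpha^2\Gamma^2\lesssim\phi\,\alpha\Phi+\phi^2(\|W\|^2+R^2)$. We absorb the term $\phi^2\alpha^2\Gamma^2$ and use $\phi\le\sqrt\gamma$. This gives $\alpha^2\Gamma^2\lesssim\phi\mathcal E$. By (5) and (8),
$$
R^2\lesssim\Sigma+\phi\mathcal E,\qquad B^2\lesssim\gamma^2\Sigma+\phi\mathcal E .\tag{10}
$$

*Step 2: Potential energy.* By Lemma B.1(i),
$$V_n=V_0-\frac1m\sum_{s<n}b_s,\qquad X_n=X+W-\frac1m\sum_{s<n}(n-s)b_s .$$
Hence
$$
z_k'=z_k+W+d_k,\qquad d_k=-\frac1m\sum_{s<n}(k-s+\ell)\,b_s=O(R).
$$
Apply Lemma B.2 to $F_{i,j}$ with $z=z_k$, $z'=z'_k$, $w=w^k_{i,j}$ and $c=c_j$. The vector in its last term is $(1+c_j)d_k-e^k_{i,j}$. Averaging gives
$$
\Phi'-\Phi\le\langle\bar g,W\rangle+\frac1n\sum_k\langle g_k,d_k\rangle+O(LR^2).
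$$
Now split $b_s=\eta g_s+(1-\beta)\bar v_s$ inside $d_k$. By (8), the second part contributes $O(\gamma(\|W\|+R))$ to $d_k$. For the first part, the antisymmetric coefficient $k-s$ cancels:
$$\sum_{k,s}(k-s+\ell)\langle g_k,g_s\rangle=\ell n^2\|\bar g\|^2 .$$
Using $\alpha\Gamma\le R$, we obtain
$$
\alpha(\Phi'-\Phi)\le\alpha\langle\bar g,W\rangle-\frac\ell n\,\alpha^2\|\bar g\|^2+O\big((\phi+\gamma)R^2+\gamma R\sqrt E\big).\tag{11}
$$

*Step 3: Kinetic energy.* The formulas for $V_n$ and $X_n$, together with (8), give
$$
W'=W-\alpha\bar g-\gamma W+O(\gamma R),\qquad Z'=Z-\alpha\bar g+O(\gamma R).
$$
Expand the squares, and use $\alpha\|\bar g\|\le R$ and $\gamma\|W\|\le R$. The change in $\frac14\|W\|^2+\frac14\|Z\|^2$ is then
$$
-\alpha\langle\bar g,W\rangle+\frac12\alpha^2\|\bar g\|^2-\frac\gamma2\big(\alpha\langle\bar g,X\rangle+\|W\|^2\big)+O\big(\gamma R^2+\gamma R\sqrt E\big).\tag{12}
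$$
Next apply Lemma B.2 with $z=0$, $z'=z_k$, $w=w^k_{i,j}$ and $c=0$. By (9) and $\|z_k-X\|\le\|W\|$,
$$
\alpha\Phi\le\alpha\langle\bar g,X\rangle+O\big(R\sqrt E+\phi E+\phi R^2\big).\tag{13}
$$
Strong convexity and $\gamma^2=\alpha\mu$ give $\gamma^2\|X\|^2\le4\alpha\Phi+2\|W\|^2$. Therefore $E\le3(\alpha\Phi+\|W\|^2)$.

*Step 4: Contraction.* Combining (11), (12) and (13),
$$
E'-E\le-\Big(\frac\ell n-\frac12\Big)\alpha^2\|\bar g\|^2-\frac\gamma6E+O\big((\phi+\gamma)R^2+\gamma R\sqrt E+\gamma\phi E\big).
$$
The first term is nonpositive because $n\le2\ell$. This is where the threshold on the window enters. Adding $\sqrt\gamma(\Sigma'-\Sigma)$ and using (6) and (10), we get
$$
\mathcal E'-\mathcal E\le-\frac\gamma6\mathcal E-\frac{\sqrt\gamma}{17}\Sigma+O\Big((\phi+\gamma)\Sigma+\gamma\sqrt{\Sigma\mathcal E}+(\phi^2+\phi\sqrt\gamma+\gamma\sqrt\phi)\,\mathcal E\Big).
$$
We have $\gamma\sqrt{\Sigma\mathcal E}\le\gamma^{1/4}(\gamma\mathcal E+\sqrt\gamma\,\Sigma)$. So, by (5), each term inside $O(\cdot)$ is at most $c_0^{1/8}(\gamma\mathcal E+\sqrt\gamma\,\Sigma)$. For small $c_0$ it follows that
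$$\mathcal E'\le(1-\gamma/12)\,\mathcal E .$$

*Step 5: Conclusion.* Within any block, Lemma B.1(ii), (6) and (10) give
$$\|u_k\|\lesssim\|X\|+\|W\|+R\lesssim\sqrt{\mathcal E}/\gamma .$$
The initial velocities have norm at most $2\Delta$, so initially $\mathcal E\lesssim\tau^2\Delta^2$. Since $\gamma=n\rho$,
$$\|u_t\|\lesssim\frac{\tau\Delta}\gamma\Big(1-\frac\gamma{12}\Big)^{\lfloor t/n\rfloor/2}\lesssim\frac\Delta\rho\,e^{-\rho t/24}.$$
The largest admissible $\eta$ gives $1/\rho\asymp\tau\kappa^{2/3}$. ∎

**Proof of Corollary 4.9** (Distance to the optimum). Take
$$\eta=\min\Big\{\frac{c_0}{2pL\kappa^{1/3}},\ \frac{\varepsilon}{10p\sqrt\kappa\,G}\Big\}.$$
By Lemma 4.4, the cycle lies within $\varepsilon/2$ of $\theta^*$. Moreover, $1/\rho\asymp p\kappa^{2/3}+p\sqrt\chi$ and $\Delta\le\|\theta^0-\theta^*\|+\varepsilon$. Apply Theorem 4.5. ∎

### B.5 Proofs of the Lower Bounds

Assume that $\kappa\ge8J$ and that $(\eta_l,\beta)$ attains the rate $r$. In our examples, all clients in a group have the same objective, and we identify $\mathbb C$ with $\mathbb R^2$.

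For $\lambda\in[\mu,L]$, put
$$q_\lambda=1-\eta_l\lambda,\qquad h_\lambda=1-q_\lambda^J,\qquad \beta_\lambda=\frac\beta J\sum_{j<J}q_\lambda^j .$$
On the objective $\frac\lambda2|x|^2$, one round of (1) is $x_{t+1}=(1-h_\lambda)x_t+\frac{\beta_\lambda}\tau(x_t-x_{t-\tau})$. Its characteristic function is
$$
Q_\lambda(z)=z-1+h_\lambda-\beta_\lambda K(z),\qquad K(z)=\frac{1-z^{-\tau}}\tau .
$$
We abbreviate $h=h_\mu$ and $\delta=1-\beta_\mu$.

**Lemma B.4** (Constraints from identical clients). *We have $\eta_lL\le4$, $\ 0<h\le\eta\mu\le4J/\kappa\le\frac12$ and $0\le\delta\le1$. Furthermore,*
$$r\le h+\delta/\tau,\qquad r\delta\le8h .$$

*Proof.* If $Q_\lambda(z)=0$, then both $z^t$ and $0$ are trajectories. Hence $|z|\le1-r$.

Suppose that $\eta_lL>4$. Put $a=|q_L|^J>3$, and let $\varsigma$ be the sign of $q_L^J$. Summing the geometric series gives $|\beta_L|\le(a+1)/4$. Thus $\varsigma Q_L(\varsigma)\le1-a+2|\beta_L|<0$, while $\varsigma Q_L(\varsigma x)\to\infty$ as $x\to\infty$. So $Q_L$ has a real root of modulus greater than one, a contradiction. This proves $\eta_lL\le4$, and the bounds on $h$ and $\delta$ follow.

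The polynomial $z^\tau Q_\mu(z)$ has the critical point $1-\frac{\tau h+\delta}{\tau+1}$. By the Gauss–Lucas theorem, this point is at most $1-r$. Hence $r\le h+\delta/\tau$.

The last claim is clear if $r\le2h$. Otherwise $r\le2\delta/\tau$, so $s=r/4$ satisfies $\tau s\le\delta/2$. The function $Q_\mu$ is positive on $(1-r,\infty)$, and $(1-s)^{-\tau}\le(1-\tau s)^{-1}$. Therefore
$$0<Q_\mu(1-s)\le h-s+\frac{(1-\delta)s}{1-\delta/2}\le h-\frac{\delta s}2 .\qquad∎$$

We also need $Q_\mu$ on the unit circle. For $0<\omega<\pi$, write $Q_\mu(e^{i\omega})=h-A+iI$, where
$$A=1-\cos\omega+\frac{\beta_\mu}\tau(1-\cos\tau\omega),\qquad I=\sin\omega-\frac{\beta_\mu}\tau\sin\tau\omega .$$
With $M=(1+\beta_\mu\tau)/2$, we have
$$
M\omega^2\Big(1-\frac{\tau^2\omega^2}{12}\Big)\le A\le M\omega^2,\qquad 0\le I\le\delta\omega+M\ell\omega^3 .\tag{14}
$$
The bounds on $A$ are Taylor's inequalities for the cosine. The lower bound on $I$ follows from $|\sin\tau\omega|\le\tau\sin\omega$, which is strict for $\tau\ge2$. For the upper bound, write $I=\delta\sin\omega+\beta_\mu\int_0^\omega(\cos x-\cos\tau x)\,dx$. The integrand is at most $(\tau^2-1)x^2/2$, and $\beta_\mu(\tau^2-1)/6\le M\ell$.

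**Proof of Theorem 4.6** (Short windows do not accelerate).

Here $2\ell/p=1-\xi$ and $\tau\le(3p+1)/2\le5p/3$. If $\delta\ge\frac12$, then $r\le16h$. If $\delta\le ph$, then $r\le(1+p/\tau)h$. In both cases the theorem follows from $h\le4J/\kappa$. So assume $ph<\delta<\frac12$, which implies $M\ge\tau/4$.

Put $H=q_\mu^{J-1}\eta_l(L-\mu)$. Lemma B.4 gives $q_\mu^{J-1}\ge\frac12$, and hence $H\le4$ and $h\le4JH/\kappa$. Since $r\le8h/\delta$, it is enough to prove that
$$\delta>\frac{\xi^2\tau H}{256\,p}.$$
Suppose that this fails. We construct a trajectory that approaches no $p$-periodic sequence.

*Step 1: Choice of a frequency.* Put $y_*=\xi\tau H/(16p^2)$. Let $N$ be the least positive integer for which $\omega=2\pi/(pN)$ satisfies $y:=M\omega^2\le y_*$. Then $(p\omega)^2\le\xi$, so $N\ge7$. Minimality gives $y\ge y_*/2$. It follows that
$$
\frac{\tau^2\omega^2}{12}\le\frac\xi4,\qquad h\le\frac{2\delta}p\le\frac{\xi y}4,\qquad y\le\frac{\xi H}8 .
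$$
By (14),
$$
\Big(1-\frac\xi2\Big)y\le A-h\le y,\qquad \frac{2I}{p\omega}\le\frac{2\delta}p+\frac{2\ell}p\,y\le\Big(1-\frac{3\xi}4\Big)y .
$$
In particular $I\le y$, and therefore
$$
A-h-\frac{(A-h)^2+I^2}H\ge\Big(1-\frac{3\xi}4\Big)y\ge\frac N\pi\,I\ge I\cot\frac\pi N .
$$
In terms of $\nu=-Q_\mu(e^{i\omega})/(q_\mu^{J-1}\eta_l)$, this reads
$$
\operatorname{Re}\nu-\frac{|\nu|^2}{L-\mu}\ge|\operatorname{Im}\nu|\cot\frac\pi N .\tag{15}
$$

*Step 2: A planar trajectory.* Let $x_t=e^{i\omega t}$. In each round, prescribe the gradient $(\mu+\nu)x_t$ at local step $j=0$. At every later local iterate $x$, prescribe the gradient $\mu x$. At all these points, prescribe the value $\frac\mu2|x|^2$. By the definition of $\nu$, the round ends at
$$(1-h)x_t+\frac{\beta_\mu}\tau(x_t-x_{t-\tau})-q_\mu^{J-1}\eta_l\nu x_t=x_{t+1}.$$

Each group sees finitely many data. Two data with the same index $j\ge1$ have zero slack in Lemma B.3. The points of one group with $j=0$ form a regular $N$-gon. For two distinct vertices separated by the angle $\psi$, the slack is
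$$(1-\cos\psi)\Big(\operatorname{Re}\nu-\frac{|\nu|^2}{L-\mu}-\operatorname{Im}\nu\,\cot\frac\psi2\Big),$$
which is nonnegative by (15).

*Step 3: Separating the local steps.* Data with different indices $j$ may be incompatible. We separate them along a third coordinate, using heterogeneity.

Choose $\lambda\in(\mu,L)$ with $q_\lambda\notin\{0,-1\}$, and a real $p$-periodic sequence $s_t$ with $s_{t+1}\ne s_t$. Choose $p$-periodic numbers $a_t$ such that round $t$ of (1) on the objective $\frac\lambda2s^2+a_ts$ leads from $s_t$ to $s_{t+1}$. This is possible because the endpoint is affine in $a_t$, with slope $-\eta_l\sum_{j<J}q_\lambda^j\ne0$.

The local iterates of that round have the form $\hat s+q_\lambda^j(s_t-\hat s)$ with $\hat s\ne s_t$, so they are pairwise distinct. Multiplying all $s_t$ and $a_t$ by a large factor makes them as far apart as we wish.

Append this coordinate to the planar data, together with the gradients and values of its quadratic. Slacks add over coordinates. The new coordinate contributes
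$$\frac{(\lambda-\mu)(L-\lambda)}{2(L-\mu)}\,(s-s')^2$$
for data with third coordinates $s$ and $s'$. This is zero for equal indices $j$, and arbitrarily large for different ones. All slacks within each group can thus be made nonnegative.

Lemma B.3 now provides admissible objectives on $\mathbb R^3$ for which $\theta^t=(x_t,s_t)$ is a trajectory. It satisfies $\|\theta^{t+p}-\theta^t\|=|e^{2\pi i/N}-1|>0$ for all $t$, which contradicts Definition 4.3. ∎

**Proof of Theorem 4.7** (The exponent $2/3$ is optimal).

If $\delta\ge10^{-8}$ or $\delta\le8\tau h$, Lemma B.4 gives $r\lesssim h\lesssim J/\kappa$. So assume $8\tau h<\delta<10^{-8}$, and put $H=10^4\sqrt\delta/p$. Then $H\le1/p$, $\ h\le H/8$ and $h+H\le\frac12$.

It suffices to show that $\eta L\le4H$. Indeed, in that case $h\le4H/\kappa$, and Lemma B.4 gives
$$r^3\le\Big(\frac{8h}\delta\Big)^2\,\frac{2\delta}\tau\lesssim\frac1{\tau p^2\kappa^2}.$$

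Suppose instead that $\eta L>4H$. If $\eta_lL<1$, then $h_L\ge1-e^{-4H}\ge2H$, because $H\le\frac13$. Otherwise $h_\lambda$ reaches $1$ at $\lambda=1/\eta_l\le L$. In either case, some $\Lambda\in[\mu,\min\{L,1/\eta_l\}]$ has $h_\Lambda=h+H$.

For $\lambda\in[\mu,\Lambda]$, view $\beta_\lambda$ and $q_\lambda^J$ as functions of $q_\lambda$. The first has derivative in $[0,J/2]$, and the second has derivative at least $J/2$. Hence
$$Q_\Lambda=Q_\mu+H(1+cK)\qquad\text{for some }c\in[0,1].\tag{16}$$

Put $\omega=\sqrt\delta/\tau$ and $\psi=2\pi/p-\omega$. For $\lambda\in[\mu,\Lambda]$ we have $0\le\beta_\lambda\le1$, so $Q_\lambda(e^{i\omega})$ and $Q_\lambda(e^{i\psi})$ have positive imaginary parts. Taking arguments in $(0,\pi)$, define the continuous function
$$\Theta(\lambda)=\arg Q_\lambda(e^{i\omega})+\arg Q_\lambda(e^{i\psi}).$$

*Step 1: The slow frequency.* We have $\tau/4\le M\le\tau$. By (14),
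$$\frac{\delta}{10\tau}\le A-h\le\frac\delta\tau,\qquad I\le2\delta\omega .$$
Thus $\arg Q_\mu(e^{i\omega})\ge\pi-20\sqrt\delta$.

Since $\operatorname{Re}K(e^{i\omega})\ge0$ and $|K(e^{i\omega})|\le\omega$, equation (16) gives
$$\operatorname{Re}Q_\Lambda(e^{i\omega})\ge H/2,\qquad \operatorname{Im}Q_\Lambda(e^{i\omega})\le(2\delta+H)\omega .$$
Thus $\arg Q_\Lambda(e^{i\omega})\le2\sqrt\delta$. The first term of $\Theta$ therefore drops by at least $\pi-22\sqrt\delta$ between $\mu$ and $\Lambda$.

*Step 2: The fast frequency.* Evaluate all functions at $z=e^{i\psi}$. By (16),
$$
\frac{\operatorname{Im}(Q_\mu\overline{Q_\Lambda})}H=\operatorname{Im}Q_\mu+c\operatorname{Im}\big((z-1+h)\overline K\big)\ge\Big[\sin\frac{2\pi}p-\frac{1+4\sin(\pi/p)}\tau\Big]-\omega-\frac{2h}\tau .
$$
The bracket is at least $1/(3p)$. For $p=3$ this follows from $\tau\ge6$. For $p\ge4$ it follows from $p\sin(2\pi/p)\ge4$ and $p/\tau\le\frac23$. Also $\omega+2h/\tau\le\sqrt\delta/p$. Hence $\operatorname{Im}(Q_\mu\overline{Q_\Lambda})\ge H/(4p)$.

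Both $|Q_\mu|$ and $|Q_\Lambda|$ are at most $2\pi/p+2/\tau+h+H\le9/p$. Therefore
$$\sin(\arg Q_\mu-\arg Q_\Lambda)\ge\frac{Hp}{324}\ge22\sqrt\delta .$$
The difference of the arguments lies in $(-\pi,\pi)$, so it is itself at least $22\sqrt\delta$.

*Step 3: An undamped trajectory.* Steps 1 and 2 give $\Theta(\mu)-\Theta(\Lambda)\ge\pi$. By continuity, some $\lambda\in(\mu,\Lambda]$ has $\Theta(\mu)-\Theta(\lambda)=\pi$. Put
$$\zeta=e^{-2\pi i/p},\qquad z_0=e^{i\omega},\qquad z_1=\zeta z_0=e^{-i\psi},\qquad \sigma_k=\frac{Q_\lambda(z_k)}{Q_\mu(z_k)} .$$
The nonzero numbers $\sigma_0$ and $\sigma_1$ point in opposite directions. Choose $a_0,a_1>0$ with $a_0^2+a_1^2=1$ and $a_0^2\sigma_0+a_1^2\sigma_1=0$.

On $\mathbb C^2$, give the clients of round $t$ the objective
$$\frac\mu2\|x\|^2+\frac{\lambda-\mu}2\,|e_t^*x|^2,\qquad e_t=(a_0,\ a_1\zeta^t).$$
These quadratics are $p$-periodic in $t$. Each has curvature $\lambda$ on the complex line through $e_t$, and curvature $\mu$ on its orthogonal complement. Consider
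$$\theta^t=\Big(\frac{a_0z_0^t}{Q_\mu(z_0)},\ \frac{a_1z_1^t}{Q_\mu(z_1)}\Big).$$
Its residual in the recursion with curvature $\mu$ is $z_0^te_t$, which has no component orthogonal to $e_t$. Its residual in the recursion with curvature $\lambda$ has component $z_0^t(a_0^2\sigma_0+a_1^2\sigma_1)=0$ along $e_t$. So $\theta^t$ satisfies (1) in both eigenspaces.

This trajectory has constant positive norm, and $0$ is also a trajectory. The two cannot approach the same periodic sequence, which contradicts Definition 4.3. ∎
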